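# Adversarial Examples Are Avoidable in Quasi-Polynomial Time: The Cost of Learning from Concentrated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal, Sulam and Vidal showed that a robust classifier exists whenever the classes concentrate on well-separated sets, and proposed unions of subspaces as a model for those sets. We determine the cost of finding such a classifier from samples. Suppose each class concentrates near $k$ unknown subspaces of dimension $d$ in $\mathbb R^n$, with no assumption on the angles between them, the distribution along them, or the direction of the noise. For any fixed accuracy, we learn a certified classifier in time $\mathrm{poly}(n)\cdot(2+d/\log k)^{O(\log k)}$. For two classes, it matches both the radius and the risk of the existence theorem up to that accuracy. For more classes, the risk grows by a factor less than two. The same algorithm competes, on every distribution, with the best certified accuracy of deep Lipschitz networks built on such subspaces. We also prove a matching statistical query lower bound, which holds even for noiseless data and nearly maximal separation.

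## 1 Introduction, Motivation and Contributions

Isoperimetric arguments show that no classifier is robust when the data is spread over a high-dimensional domain [3]. Pal, Sulam and Vidal [1] identified a way around this obstruction. If each class concentrates on a set that stays away from most points of the other classes, then a robust classifier exists. They illustrated this on data near a union of subspaces, using a classifier based on sparse representation.

As they point out, their theorem does not explain how to find the classifier, since the concentration sets are unknown. Their subspace construction assumes noiseless training data, and its certificate does not by itself ensure a correct prediction. Later work [2] names the problem of finding the sets as an obstacle to using the theory, and treats the case of one Gaussian per class.

Existing tools leave a wide gap. With $k$ subspaces of dimension $d$, covering arguments cost $e^{O(d)}$ samples per subspace, and algebraic methods use polynomials of degree $k$ [7]. Sparse representation is efficient, but its guarantees require incoherent subspaces and well-spread samples [5, 6]. Moreover, robust classifiers can exist and still be hard to learn [4]. We therefore ask: *how much computation turns concentration near subspaces into a robust classifier?*

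The answer is governed by the quantity
$$T(k,d)=\left(2+\frac{d}{\log k}\right)^{\log k}.$$
Our contributions are the following.

1. In Section 2 we make the existence theorem of [1] constructive for noisy unions of subspaces. At any fixed accuracy, the running time is polynomial in $n$ and $T(k,d)$, and the number of samples is logarithmic in $n$.

2. We derive this from an agnostic theorem that holds for every distribution. The learner competes with a class containing all nearest-subspace rules and a standard family of deep Lipschitz networks. Its main ingredient is a semidefinite certificate that survives a maximum over $k$ terms at degree only $O(\log k)$.

3. In Section 3 we show that statistical query algorithms need complexity $T(k,d)^{\Omega(1)}$ whenever $d\ge\log k$. Our algorithm belongs to this model, so the exponent is determined up to a constant factor.

## 2 Strong Concentration Implies Learnability of a Robust Classifier

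Let $B^n$ be the Euclidean unit ball. Let $p$ be a distribution on $B^n\times\{1,\dots,K\}$ with class conditionals $q_c$. The robust risk of a classifier $f$ on $\mathbb R^n$ is
$$R(f,\epsilon)=\Pr_{(x,y)\sim p}\big(\exists z:\ \|z-x\|\le\epsilon,\ f(z)\ne y\big).$$
We write $S^{+\epsilon}$ for the $\epsilon$-expansion of a set $S$. A *$d$-flat* is an affine subspace of dimension at most $d$ that meets the unit ball. A *tube* is an expansion of a flat by any radius $r\ge0$.

**Definition 2.1 (Strong Concentration [1]).** The distribution $p$ is $(\epsilon,\delta,\gamma)$-strongly concentrated on sets $S_1,\dots,S_K$ if, for every $c$,
$$q_c(S_c)\ge1-\delta\qquad\text{and}\qquad q_c\Big(\bigcup_{c'\ne c}S_{c'}^{+2\epsilon}\Big)\le\gamma .$$

Under this condition, some classifier has $R(f,\epsilon)\le\delta+\gamma$ [1, Theorem 3.1]. We want to match this bound when each $S_c$ is an unknown union of tubes. We will do so by competing with a larger class.

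**Definition 2.2 (Lipschitz Formula).** Formulas and their sizes are defined recursively.

- A *leaf* has size $1$. It is either $x\mapsto\mathrm{dist}(x,V)$ for a $d$-flat $V$, or $x\mapsto\langle w,x\rangle$ with $\|w\|\le1$.
- If $F$ has size $s$, then so do $-F$ and $F+b$, for $b\in\mathbb R$.
- If $F_1,F_2$ have sizes $s_1,s_2$, then $\max(F_1,F_2)$ has size $s_1+s_2$, and $(1-\theta)F_1+\theta F_2$ has size $\max(s_1,s_2)$ for $\theta\in[0,1]$.

Every formula is $1$-Lipschitz. A score gap of $2\epsilon$ therefore certifies a prediction against all perturbations shorter than $\epsilon$. The best risk that can be certified in this way is
$$\mathrm{opt}_{k,d}(\epsilon)=\inf_{F_1,\dots,F_K}\ \Pr_{(x,y)\sim p}\Big(F_y(x)-\max_{c\ne y}F_c(x)<2\epsilon\Big),$$
where each $F_c$ ranges over formulas of size at most $k$.

A *statistical query* [10] asks for the mean of a $[-1,1]$-valued function of $(x,y)$, up to a given additive tolerance. Running times below count real arithmetic operations, with eigenvalue computation treated as polynomial time.

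**Theorem 2.1.** *Let $k\ge K\ge2$, $d\ge0$ and $0<\eta<\epsilon\le1$, and put $T=T(k,d)$. There are an exponent $C(\eta)=O(\eta^{-5}\log(2/\eta))$ and an algorithm with the following property. For every distribution $p$, it draws $T^{C(\eta)}\log(2n)$ samples and runs in time $n^{O(1)}T^{C(\eta)}$. With probability at least $1-\eta$, it returns a classifier $f$ and a certifier such that:*

1. *Whenever the certifier accepts a pair $(x,c)$, we have $f(z)=c$ for all $\|z-x\|\le\epsilon-\eta$.*
2. *The certifier rejects $(x,y)\sim p$ with probability at most $(2-2/K)\,\mathrm{opt}_{k,d}(\epsilon)+\eta$.*

*In particular,*
$$R(f,\epsilon-\eta)\le\Big(2-\frac2K\Big)\mathrm{opt}_{k,d}(\epsilon)+\eta .$$
*The classifier and certifier can be evaluated within the same time bound. The algorithm accesses $p$ only through statistical queries of tolerance at least $T^{-C(\eta)}$.*

**Corollary 2.2.** *Suppose $p$ is $(\epsilon,\delta,\gamma)$-strongly concentrated on sets that are each a union of at most $k$ tubes around $d$-flats. Then, with probability at least $1-\eta$, the algorithm achieves*
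$$R(f,\epsilon-\eta)\le(2-2/K)(\delta+\gamma)+\eta .$$

*Proof.* Write $S_c=\bigcup_l V_{c,l}^{+r_{c,l}}$ and take $F_c(x)=\max_l\big(r_{c,l}-\mathrm{dist}(x,V_{c,l})\big)$. Then $F_c\ge0$ on $S_c$, and $F_c<-2\epsilon$ outside $S_c^{+2\epsilon}$. Hence $\mathrm{opt}_{k,d}(\epsilon)\le\delta+\gamma$. ∎

The full proof of Theorem 2.1 is in Appendix A.

*Proof Sketch.* We lift each point to a unit tensor of degree $t=O_\eta(\log k)$. We then search for quadratic scores in the lifted space, subject to a semidefinite constraint that prevents nearby points from scoring highly for different classes.

The main task is to show that this constraint loses almost nothing. We represent each formula by a pair of positive definite operators. Maxima become sums and harmonic means of operators, and averages become geometric means. A formula of size $k$ weakens the resulting operator inequality by a factor of only $k^2$. A small sacrifice in radius gains a factor exponential in $t$, so logarithmic degree suffices.

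To remove $n$ from the base of the exponent, we solve the program in many random projections and average the scores. An adversary can defeat any one projection. However, every perturbation is stretched by only a small fraction of them, so the averaged scores retain the radius. ∎

**Discussion on Theorem 2.1.**

- The subspaces may intersect or be arbitrarily close. The samples may be distributed arbitrarily inside the tubes, and the learner is not told which tube a sample came from. In particular, the theorem covers the noisy training data left open in [1].

- The running time is polynomial when $k$ is constant, and also when $d=O(\log k)$. For all $d\ge2$ it is at most $\mathrm{poly}(n)\,d^{O_\eta(\log k)}$.

- Consider a network with $L$ layers of ReLU or pairwise max–min activations. Suppose its first-layer rows have $\ell_2$ norm at most one, and its later rows have $\ell_1$ norm at most one. With max–min activations, such networks approximate every $1$-Lipschitz function [9]. Each output is a formula of size at most $2^L$, whatever the width. We therefore compete with the best such network in time $\mathrm{poly}(n)\,(K2^L)^{O_\eta(1)}$.

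- Some restriction on the benchmark is necessary. A single $d$-dimensional subspace contains $e^{\Omega(d)}$ unit vectors at mutual distance greater than $1$. Random labels on them admit a perfectly robust classifier at radius $1/2$, but cannot be learned from $e^{o(d)}$ samples.

## 3 Learning on a Union of Subspaces Requires Quasi-Polynomial Query Complexity

One might hope that exact subspace structure and a large separation would permit a polynomial-time learner. The following construction rules this out for statistical query algorithms.

**Example 3.1.** Fix a prime $q$ and integers $r,N$. Index the coordinates of $\mathbb R^{rNq}$ by triples $(j,i,a)\in[r]\times[N]\times\mathbb F_q$. For a hidden table $\sigma\in\mathbb F_q^{r\times N}$ and a word $w\in\mathbb F_q^r$, let
$$V_{\sigma,w}=\mathrm{span}\{e_{j,\,i,\,\sigma_{ji}+w_j}:\ j\in[r],\ i\in[N]\}.$$
To generate a sample, draw a uniform label $y\in\{1,2\}$, a word $w$ from a distribution $\nu_y$, and independent uniform indices $i_1,\dots,i_r\in[N]$. Output
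$$x=\frac1{\sqrt r}\sum_{j=1}^r e_{j,\,i_j,\,a_j},\qquad a_j=\sigma_{j i_j}+w_j .$$
Then $x$ is a unit vector in $V_{\sigma,w}$. For every word $w'$,
$$\mathrm{dist}(x,V_{\sigma,w'})^2=d_H(w,w')/r,\tag{1}$$
where $d_H$ is Hamming distance.

We will choose $\nu_1,\nu_2$ to have distant supports but to look uniform on every small set of positions. The first property gives strong concentration, and the second hides $\sigma$.

**Theorem 3.1.** *For every $\epsilon\in(0,1/2)$ there are $c,k_0>0$ such that the following holds. Let $k\ge k_0$, $d\ge\log k$ and $T_0=T(k,d)^c$. There is a family of balanced two-class distributions in dimension $n=O_\epsilon(d)$, each $(\epsilon,0,0)$-strongly concentrated on unions of at most $k$ linear subspaces of dimension at most $d$.*

*For every algorithm making at most $T_0$ statistical queries of tolerance at least $1/T_0$, there are a member of this family and a valid oracle for which the output $f$ satisfies*
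$$R(f,0)\ge\frac12-\frac1{T_0}$$
*with probability at least $1-2/T_0$.*

The proof is in Appendix B. The range of $\epsilon$ is the largest possible, because every point of $B^n$ lies within distance $1$ of every linear subspace. Together, the two theorems show that the statistical query complexity at fixed small accuracy is
$$\left(2+\frac d{\log k}\right)^{\Theta(\log k)}.$$

**Implications for Standard Accuracy.** The difficulty can be made specific to robustness by the device of [4]. Replace $x$ with $(\sqrt{1-s^2}\,x,\,(-1)^ys)$ for a small $s>0$. Each subspace gains one dimension, and the separation shrinks by the factor $\sqrt{1-s^2}$. The last coordinate now reveals the label. However, a classifier robust at radius $s$ must remain correct when that coordinate is erased, so it solves the original problem.

**Implications for Other Algorithms.** Example 3.1 also fits the reduction of [12]. Let $\mathcal W_1$ and $\mathcal W_2=\mathcal W_1+z$ be the word sets constructed in Appendix B. Given $M$ constraints of the form $(a_j-\sigma_{ji_j})_j\in\mathcal W_1$, label each by a fair coin, adding $z$ to $a$ when the label is $2$.

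If the constraints are satisfiable, the resulting empirical distribution is $(\epsilon,0,0)$-strongly concentrated. If they are uniformly random, the labels are independent of the points, and a learner that sees only $M/10$ of them cannot predict the rest. Any learner therefore distinguishes satisfiable instances from random ones using a number of constraints proportional to its sample size. Sum-of-squares lower bounds for problems of this kind [13] are evidence, though not proof, that the barrier extends beyond statistical queries.

## 4 Discussion and Related Work

The closest work is [1], whose existence theorem we make constructive for unions of tubes, and [2], which certifies a quadratic classifier for one Gaussian per class. Guarantees for subspace clustering use geometric conditions [5, 6], polynomials whose degree equals the number of subspaces [7], or distributional assumptions such as Gaussian components [8]. Those methods recover the subspaces or clusters. Our algorithm does not attempt this.

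Efficient robust learners are known for halfspaces [14, 15] and, with a loss in radius, for degree-two polynomial threshold functions [16]. The recent agnostic learners of [17] bound the error and the mass of non-robust points separately. Without adversarial guarantees, there are algorithms for intersections of halfspaces with a margin [18, 19] and for $\ell_1$-bounded networks [20]. Intersections of $k$ quadratic threshold functions can be learned under the Gaussian distribution with dimension dependence $n^{O(k)}$ [21]. To our knowledge, no earlier result gives a distribution-free, quasi-polynomial robust learner for unions of subspaces, or a matching lower bound.

Several of our tools come from other settings. Relaxing robust classification to constraints on nearby pairs is the transport viewpoint of [22, 23]. The idea that logarithmically many tensor copies can express a disjunction comes from the quantum OR lemma [24]. The swap operator serves as a transport cost in [25], and the operator means are those of Kubo and Ando [26]. Using many projections against adaptive inputs follows [27, 28], and our rounding is a standard one for multiway cuts (compare [29]). The lower bound adapts the planted constraint satisfaction method of [11]. Our main technical contribution is an operator certificate that combines these tools without losing a constant factor in the radius.

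## 5 Conclusion and Future Work

Strong concentration near a union of subspaces suffices for learning a certified classifier in quasi-polynomial time, with no further condition on the data. In the statistical query model, this dependence on $k$ and $d$ is optimal up to a constant in the exponent.

The exponent $C(\eta)$ is too large for practical use, and we do not know its optimal order. We also leave open whether the factor $2-2/K$ can be removed for more than two classes. Finally, our benchmark is the risk certified by a formula's margin, which can exceed that formula's true robust risk. Competing with the latter is a natural next problem.

## References

[1] A. Pal, J. Sulam, R. Vidal. Adversarial examples might be avoidable: The role of data concentration in adversarial robustness. NeurIPS, 2023.

[2] K. Emmanouilidis, T. Ding, N. Nguyen, N. Loizou, R. Vidal. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352.

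[3] A. Shafahi, W. R. Huang, C. Studer, S. Feizi, T. Goldstein. Are adversarial examples inevitable? ICLR, 2019.

[4] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.

[5] M. Soltanolkotabi, E. Candès. A geometric analysis of subspace clustering with outliers. Annals of Statistics, 2012.

[6] C. You, R. Vidal. Geometric conditions for subspace-sparse recovery. ICML, 2015.

[7] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis (GPCA). IEEE TPAMI, 2005.

[8] P. Anderson, M. Bafna, R.-D. Buhai, P. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

[9] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[10] M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.

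[11] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.

[12] A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.

[13] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[14] I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. NeurIPS, 2020.

[15] O. Montasser, S. Goel, I. Diakonikolas, N. Srebro. Efficiently learning adversarially robust halfspaces with noise. ICML, 2020.

[16] P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. NeurIPS, 2019.

[17] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852.

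[18] R. Arriaga, S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. FOCS, 1999.

[19] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. JCSS, 2008.

[20] Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.

[21] I. Diakonikolas, D. Kane, M. Ma, L. Ren, T. Tran. Beyond multi-index models: Learning intersections of degree-2 PTFs. arXiv:2611.05114.

[22] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[23] M. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.

[24] A. Harrow, C. Lin, A. Montanaro. Sequential measurements, disturbance and property testing. SODA, 2017.

[25] S. Friedland, M. Eckstein, S. Cole, K. Życzkowski. Quantum Monge–Kantorovich problem and transport distance between density matrices. Physical Review Letters, 2022.

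[26] F. Kubo, T. Ando. Means of positive linear operators. Mathematische Annalen, 1980.

[27] J. Kleinberg. Two algorithms for nearest-neighbor search in high dimensions. STOC, 1997.

[28] Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. NeurIPS, 2020.

[29] N. Garg, V. Vazirani, M. Yannakakis. Multiway cuts in node weighted graphs. Journal of Algorithms, 2004.

[30] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Proof of Theorem 2.1

### A.1 Parameters and Notation

With $C_0$ a sufficiently large absolute constant, set
$$\xi=\frac1{\lceil25/\eta\rceil},\qquad \rho=2(\epsilon-7\xi),\qquad \lambda=\xi^4,$$
$$t=\lceil4\xi^{-5}\log(k/\xi)\rceil,\qquad \beta=\lambda t,\qquad m=\lceil C_0\xi^{-3}(d+\log(k/\xi))\rceil .$$
Then $\rho>0$ and
$$e^{\beta\xi}\ge(k/\xi)^4.\tag{2}$$
We first work in $\mathbb R^m$. Section A.4 reduces the problem to this dimension.

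Define the unit vectors
$$\psi(x)=\frac{(1,\sqrt\xi\,x)}{\sqrt{1+\xi\|x\|^2}},\qquad \phi(x)=\psi(x)^{\otimes t}\in\mathcal H:=(\mathbb R^{m+1})^{\otimes t}.$$
For an operator $M$ on $\mathcal H$, write $\langle M\rangle_x=\phi(x)^\top M\phi(x)$.

Let $\mathsf S$ swap the two factors of $\mathbb R^{m+1}\otimes\mathbb R^{m+1}$, and put
$$E=\frac{I-\mathsf S}{\xi},\qquad W=e^{\beta\rho/2}\Big(I+\frac{\lambda E}{2\rho}\Big)^{\otimes t}.$$
We regard $W$ as an operator on $\mathcal H\otimes\mathcal H$, whose $i$th factor acts on the $i$th factors of the two copies of $\mathcal H$. It is positive definite and invariant under exchanging those copies.

Throughout, we use that tensor products preserve the order of positive semidefinite operators, and that inversion reverses the order of positive definite ones.

### A.2 Operator Certificates for Formulas

**Lemma A.1.** *Let $g(x)=\|Lx-b\|$ with $\|L\|_{\rm op}\le1$ and $\|b\|\le1$. There is a matrix $0\preceq A\preceq I/\xi$ such that*
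$$g(x)-2\xi\le\sqrt{\psi(x)^\top A\psi(x)}\le g(x)\qquad(x\in B^m),$$
*and, for every $r>0$,*
$$\frac{A\otimes I}{r+\rho}\preceq\frac{I\otimes A}{r}+\frac E\rho .\tag{3}$$

*Proof.* The matrix $G=[-\sqrt\xi\,b,\ L]/\sqrt{1+\xi}$ is a contraction. Take $A=G^\top G/\xi$. Then
$$\psi(x)^\top A\psi(x)=\frac{g(x)^2}{(1+\xi)(1+\xi\|x\|^2)},$$
which proves the first claim because $g\le2$ on $B^m$.

Identify $u\in\mathbb R^{m+1}\otimes\mathbb R^{m+1}$ with a square matrix $U$. The quadratic forms of $A\otimes I$, $I\otimes A$ and $E$ at $u$ are, respectively,
$$\frac{\|GU\|_F^2}{\xi},\qquad\frac{\|GU^\top\|_F^2}{\xi},\qquad\frac{\|U-U^\top\|_F^2}{2\xi}.$$
Stack $G$ above $(I-G^\top G)^{1/2}$ to obtain an isometry $O$. Let $U_{11},U_{12},U_{21},U_{22}$ be the corresponding blocks of $OUO^\top$. Then
$$\|GU\|_F^2=\|U_{11}\|_F^2+\|U_{12}\|_F^2,\qquad\|GU^\top\|_F^2=\|U_{11}\|_F^2+\|U_{21}\|_F^2 .$$
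It follows that
$$\|GU\|_F-\|GU^\top\|_F\le\|U_{12}-U_{21}^\top\|_F\le\|U-U^\top\|_F/\sqrt2 .$$
Now (3) follows from $(v+w)^2/(r+\rho)\le v^2/r+w^2/\rho$. ∎

**Lemma A.2.** *For every formula $F$ of size $s$ on $\mathbb R^m$, there are positive definite operators $M,N$ on $\mathcal H$ such that*
$$\langle M^{-1}\rangle_x\le e^{-\beta F(x)},\qquad\langle N^{-1}\rangle_x\le e^{\beta F(x)}\qquad(x\in B^m),$$
*and*
$$M\otimes N\preceq s^2e^{7\beta\xi}\,W.$$

*Proof.* We use induction on the formula.

*Negation and constants.* For $-F$, exchange $M$ and $N$. For $F+b$, use $e^{\beta b}M$ and $e^{-\beta b}N$.

*Leaves.* The distance to a flat has the form in Lemma A.1, with $L$ an orthogonal projection. On $B^m$ we also have $\langle w,x\rangle=|\langle w,x\rangle+1|-1$. It therefore suffices to treat a function $g$ as in that lemma.

Let $\mathcal R=\{\xi,2\xi,\dots,2\}$. For $r\in\mathcal R$, set
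$$X_r=\frac A{2(r+\rho)},\qquad Y_r=\frac A{2r},$$
$$M_r=e^{\beta(r+\rho)/2}(I+\lambda X_r)^{\otimes t},\qquad N_r=e^{-\beta r/2}(I-\lambda Y_r)^{\otimes t}.$$
Both $\lambda X_r$ and $\lambda Y_r$ have norm at most $\xi^2/2$, so these operators are positive definite. By (3),
$$(I+\lambda X_r)\otimes(I-\lambda Y_r)\preceq I+\lambda(X_r\otimes I-I\otimes Y_r)\preceq I+\frac{\lambda E}{2\rho}.$$
Hence $M_r\otimes N_r\preceq W$.

The norm bound also gives
$$(I+\lambda X_r)^{-1}\preceq I-\lambda(1-\xi^2/2)X_r,\qquad(I-\lambda Y_r)^{-1}\preceq I+\lambda(1+\xi^2)Y_r.$$
Fix $x\in B^m$ and put $\alpha=\psi(x)^\top A\psi(x)\le4$. The quadratic forms of $X_r$ and $Y_r$ at $\psi(x)$ are at most $2/\xi$. Thus, for every $r\in\mathcal R$,
$$\langle M_r^{-1}\rangle_x\le\exp\Big(-\beta\Big[\frac{r+\rho}2+\frac{\alpha}{2(r+\rho)}-\xi\Big]\Big)\le e^{-\beta(\sqrt\alpha-\xi)}\le e^{-\beta(g(x)-3\xi)}.$$
For the smallest $r\in\mathcal R$ with $r\ge g(x)$,
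$$\langle N_r^{-1}\rangle_x\le\exp\Big(\beta\Big[\frac r2+\frac\alpha{2r}+2\xi\Big]\Big)\le e^{\beta(g(x)+3\xi)}.$$
Define
$$M=e^{3\beta\xi}\Big(\frac1{|\mathcal R|}\sum_rM_r^{-1}\Big)^{-1},\qquad N=e^{3\beta\xi}\sum_rN_r .$$
These satisfy the two pointwise bounds. Since $M\preceq e^{3\beta\xi}|\mathcal R|M_r$ for every $r$, we also have
$$M\otimes N\preceq e^{6\beta\xi}|\mathcal R|^2W\preceq e^{7\beta\xi}W,$$
where the last step uses $|\mathcal R|=2/\xi$ and (2).

*Maxima.* Let $(M_j,N_j)$ represent $F_j$, for $j=1,2$, and let $s=s_1+s_2$. Take
$$M=M_1+M_2,\qquad N=\Big(\frac{s_1}sN_1^{-1}+\frac{s_2}sN_2^{-1}\Big)^{-1}.$$
The pointwise bounds for $\max(F_1,F_2)$ follow from $M^{-1}\preceq M_j^{-1}$ and the definition of $N$. Since $N\preceq(s/s_j)N_j$,
$$M\otimes N\preceq\sum_j\frac s{s_j}M_j\otimes N_j\preceq s(s_1+s_2)e^{7\beta\xi}W=s^2e^{7\beta\xi}W.$$

*Averages.* We use the weighted geometric mean
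$$P\#_\theta Q=P^{1/2}(P^{-1/2}QP^{-1/2})^\theta P^{1/2}.$$
It is monotone in both arguments and is at most $(1-\theta)P+\theta Q$ [26]. Its definition shows that it commutes with inversion and with tensor products, and that $(aP)\#_\theta(bQ)=a^{1-\theta}b^\theta(P\#_\theta Q)$. Rescaling the arithmetic mean bound therefore gives
$$\langle P\#_\theta Q\rangle_x\le\langle P\rangle_x^{1-\theta}\langle Q\rangle_x^\theta.$$
Take $M=M_1\#_\theta M_2$ and $N=N_1\#_\theta N_2$. The last inequality, applied to the inverses, proves the pointwise bounds. Finally,
$$M\otimes N=(M_1\otimes N_1)\#_\theta(M_2\otimes N_2)\preceq\max(s_1,s_2)^2e^{7\beta\xi}W.\qquad∎$$

### A.3 The Semidefinite Program

Put $\Gamma=e^{-\beta(\rho+2\xi)}W$. Call $(Q_1,\dots,Q_K)$ *feasible* if
$$0\preceq Q_c\preceq I,\qquad Q_c\otimes I+I\otimes Q_{c'}\preceq I+\Gamma\quad(c\ne c').\tag{4}$$
These constraints do not depend on the unknown formulas. The next lemma shows that they admit a good solution for every choice of formulas.

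**Lemma A.3.** *For any formulas $F_1,\dots,F_K$ of size at most $k$ on $\mathbb R^m$, there is a feasible tuple such that $\langle Q_c\rangle_x\ge1-\xi$ whenever $x\in B^m$ and*
$$F_c(x)-\max_{c'\ne c}F_{c'}(x)\ge2(\epsilon-\xi).$$

*Proof.* For $c<c'$, apply Lemma A.2 to $(F_c-F_{c'})/2$, which has size at most $k$. Denote the resulting pair by $(M_{cc'},M_{c'c})$. Define
$$M_c=\Big(\frac1{K-1}\sum_{c'\ne c}M_{cc'}^{-1}\Big)^{-1},\qquad Q_c=\big(I+e^{\beta(\epsilon-2\xi)}M_c^{-1}\big)^{-1}.$$
Then $0\preceq Q_c\preceq I$, and $Q_c\preceq Ke^{-\beta(\epsilon-2\xi)}M_{cc'}$ for every $c'\neq c$. By (2), $K^2k^2\le e^{\beta\xi}$, so
$$Q_c\otimes Q_{c'}\preceq K^2k^2e^{-\beta(2\epsilon-11\xi)}W\preceq e^{-\beta(2\epsilon-12\xi)}W=\Gamma .$$
Together with $(I-Q_c)\otimes(I-Q_{c'})\succeq0$, this proves (4).

Under the stated margin condition, $\langle M_c^{-1}\rangle_x\le e^{-\beta(\epsilon-\xi)}$. Since $I-Q_c\preceq e^{\beta(\epsilon-2\xi)}M_c^{-1}$, we obtain $\langle I-Q_c\rangle_x\le e^{-\beta\xi}\le\xi$. ∎

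We next turn any feasible tuple into scores that can be evaluated at a perturbed input. For $z\in B^m$, define
$$Z_z=\frac{I-\psi(z)\psi(z)^\top}{\xi},\qquad H_z=e^{\beta\rho/4}\Big(I+\frac{\lambda Z_z}\rho\Big)^{\otimes t},\qquad P_z=e^{-\beta(\rho+2\xi)}H_z^2,$$
and
$$h_c(z)=\max\{0,\ \lambda_{\max}(Q_c-P_z)\}.$$

**Lemma A.4.** *For every feasible tuple and all $x,z\in B^m$:*

1. *$h_c(z)+h_{c'}(z)\le1$ for $c\ne c'$.*
2. *If $\|x-z\|\le\rho/2$, then $h_c(z)\ge\langle Q_c\rangle_x-\xi$.*

*Proof.* Let $P=\psi(z)\psi(z)^\top$. The operator $I-\mathsf S$ lies between $0$ and $2I$ and annihilates $\psi(z)\otimes\psi(z)$. Hence
$$I-\mathsf S\preceq2(I-P\otimes P)\preceq2\big((I-P)\otimes I+I\otimes(I-P)\big).$$
It follows that
$$I+\frac{\lambda E}{2\rho}\preceq\Big(I+\frac{\lambda Z_z}\rho\Big)\otimes\Big(I+\frac{\lambda Z_z}\rho\Big).$$
Thus $W\preceq H_z\otimes H_z\preceq H_z^2\otimes I+I\otimes H_z^2$, and so
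$$\Gamma\preceq P_z\otimes I+I\otimes P_z.\tag{5}$$
By (4) and (5), the largest eigenvalues of $Q_c-P_z$ and $Q_{c'}-P_z$ sum to at most one. Each is also at most one, which proves the first claim.

For the second claim, $1-\langle\psi(x),\psi(z)\rangle^2$ is the squared distance from $\psi(x)$ to the line through $(1,\sqrt\xi z)$. It is therefore at most $\xi\|x-z\|^2$, and so $\psi(x)^\top Z_z\psi(x)\le\rho^2/4$. Using $Z_z^2=Z_z/\xi$, we get
$$\langle H_z^2\rangle_x\le e^{\beta\rho/2}\Big(1+\frac{\lambda\rho}2+\frac{\lambda^2}{4\xi}\Big)^t\le e^{\beta(\rho+\xi)}.$$
Hence $\langle P_z\rangle_x\le\xi$. Testing $Q_c-P_z$ on the unit vector $\phi(x)$ finishes the proof. ∎

**Size of the program.** Every $\phi(x)$ lies in the symmetric subspace of $\mathcal H$. Its dimension is
$$D=\binom{m+t}t\le\big(e(1+m/t)\big)^t\le T(k,d)^{O(\eta^{-5}\log(2/\eta))},\tag{6}$$
because $m/t=O(1+d/\log k)$.

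From now on, we compress $Q_c$ and $P_z$ to this subspace, and $\Gamma$ to its tensor square. Compression preserves (4), (5) and every value $\langle\cdot\rangle_x$. Thus Lemmas A.3 and A.4 remain valid for $D\times D$ matrices.

Up to known multinomial factors, the entries of the compressed $\Gamma$ are the coefficients of a constant multiple of
$$\big\langle u\otimes u',\ (I+\lambda E/(2\rho))(v\otimes v')\big\rangle^t.$$
Repeated polynomial multiplication computes them in time $\mathrm{poly}(D)$. The same applies to $P_z$. The feasible set is bounded and contains every tuple with $\|Q_c-I/4\|_{\rm op}\le1/4$. The ellipsoid method therefore optimizes a bounded linear objective over it, to additive error $\xi$, in time $\mathrm{poly}(D,K,1/\xi)$.

### A.4 Random Projections

Let $\Pi$ be an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries. Let $\pi(x)$ be the nearest point of $B^m$ to $\Pi x$.

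Given a formula $F$ on $\mathbb R^n$, define $F^\Pi$ on $\mathbb R^m$ by changing only its leaves. Replace a flat $a+V$, where $a\in B^n$ and $V$ is linear, by $\pi(a)+\Pi V$. Replace a vector $w$ by $\pi(w)$. The size is unchanged.

**Lemma A.5.** *For any formulas $F_1,\dots,F_K$ of size at most $k$ and any $x\in B^n$,*
$$\Pr_\Pi\Big(\max_c|F_c^\Pi(\pi(x))-F_c(x)|>\xi\Big)\le\xi .\tag{7}$$
*Moreover, let $\Pi_1,\dots,\Pi_J$ be independent copies of $\Pi$, with $J=\lceil C_0n^2\xi^{-3}\rceil$. With probability at least $1-\xi$,*
$$\#\{j:\|\Pi_jv\|>(1+\xi)\|v\|\}\le2\xi J\qquad\text{for every }v\in\mathbb R^n.\tag{8}$$

*Proof.* Put $\zeta=\xi/8$. On any fixed subspace of dimension at most $d+2$, the map $\Pi$ preserves all norms within a factor $1\pm\zeta$, except with probability $2e^{-c_1\zeta^2m}$. Here $c_1>0$ is absolute; this is the standard singular value estimate for Gaussian matrices [30].

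Apply it to $\mathrm{span}(V,a,x)$ for a distance leaf, or to $\mathrm{span}(w,x)$ for a linear leaf. On the good event, projection onto $B^m$ moves each of the relevant points by at most $\zeta$. The leaf's error is then at most $4\zeta$ in the first case and $7\zeta$ in the second. The error is always at most $2$.

Write $\Delta_F=|F^\Pi(\pi(x))-F(x)|$ and $\omega=c_1\zeta^2m/2$. For every leaf,
$$\mathbb E e^{\omega\Delta_F}\le e^{7\omega\zeta}+2\le3e^{7\omega\zeta}.$$
At a maximum, $e^{\omega\Delta_F}$ is at most the sum of the two children's values. At an average, it is at most their weighted average, by convexity. A formula of size $s$ therefore satisfies $\mathbb Ee^{\omega\Delta_F}\le3se^{7\omega\zeta}$. By Markov's inequality, the probability in (7) is at most $3k^2e^{-\omega\zeta}\le\xi$.

For each $v$, the event $\|\Pi v\|>(1+\xi)\|v\|$ has probability at most $\xi$. It is a halfspace condition on $\Pi^\top\Pi$, so these events have VC dimension at most $n^2+1$. The VC uniform convergence theorem [30] requires $O((n^2+\log(1/\xi))/\xi^2)$ draws for uniform error $\xi$ and confidence $1-\xi$. This proves (8). ∎

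### A.5 The Algorithm and Its Analysis

**Step 1: Fit the scores.** Draw $\Pi_1,\dots,\Pi_J$. For each $j$ and $c$, estimate every entry of
$$\Sigma_c^j=\mathbb E\big[\mathbf 1\{y=c\}\,\phi(\pi_j(x))\phi(\pi_j(x))^\top\big]$$
to within $\xi/(KD^2)$. For each $j$, maximize the estimated value of $\sum_c\mathrm{tr}(Q_c\Sigma_c^j)$ subject to (4), to additive error $\xi$. Call the solution $(Q_c^j)_c$, and let $h_c^j$ be its scores from Section A.3. Define
$$u_c(x)=\frac1J\sum_j\langle Q_c^j\rangle_{\pi_j(x)},\qquad\bar h_c(z)=\frac1J\sum_jh_c^j(\pi_j(z)).$$

**Step 2: Round.** Draw a uniform class $c_0$ and a uniform $\theta\in[1/2,1]$. Set $\theta_{c_0}=1-\theta$, and $\theta_c=\theta$ for $c\ne c_0$.

- The classifier outputs $f(z)=c$ if $\bar h_c(z)>\theta_c$. It outputs $1$ if no class qualifies.
- The certifier accepts $(x,c)$ if $u_c(x)>\theta_c+3\xi$.

Repeat this draw $2\xi^{-2}$ times. Estimate each certifier's rejection probability to within $\xi$, and keep the best choice.

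**Soundness.** For $c\ne c'$, we have $\theta_c+\theta_{c'}\ge1$, while Lemma A.4 gives $\bar h_c+\bar h_{c'}\le1$. At most one class can therefore qualify at any point.

Assume (8), and let $\|z-x\|\le\epsilon-8\xi$. Projection onto $B^m$ is $1$-Lipschitz. For all but a $2\xi$ fraction of the indices $j$, we thus have
$$\|\pi_j(z)-\pi_j(x)\|\le(1+\xi)(\epsilon-8\xi)\le\rho/2.$$
Lemma A.4 applies to those indices. For the others, $h_c^j\ge0$ and $\langle Q_c^j\rangle\le1$. Hence
$$\bar h_c(z)\ge u_c(x)-3\xi .$$
Acceptance of $(x,c)$ therefore forces $f(z)=c$. Since $8\xi\le\eta$, this proves the first assertion of Theorem 2.1, simultaneously for all inputs.

**Rejection probability.** Fix formulas whose margin failure probability $R_0$ is at most $\mathrm{opt}_{k,d}(\epsilon)+\xi$. Let $b_j$ be the probability over $x$ of the event in (7) for $\Pi_j$. The $b_j$ are independent, lie in $[0,1]$, and have mean at most $\xi$. By Hoeffding's inequality, their average is at most $2\xi$ with probability at least $1-\xi$.

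By Lemma A.3, the true optimum of the $j$th program is at least $1-R_0-b_j-\xi$. The entries of a feasible $Q_c$ have absolute value at most one, so estimation changes any objective value by at most $\xi$. Our solution is therefore within $3\xi$ of the true optimum. Averaging over $j$ gives
$$\mathbb E[1-u_y(x)]\le R_0+6\xi .$$

Put $v=\min\{1,\,1-u_y(x)+3\xi\}$, so that $\mathbb Ev\le R_0+9\xi$. Rejection of $(x,y)$ implies $\theta_y\ge1-v$. Over one draw of the thresholds, this has probability
$$\Big(1-\frac1K\Big)\min\{1,2v\}+\frac1K\max\{0,2v-1\}\le\Big(2-\frac2K\Big)v .$$
The expected rejection probability is thus at most $(2-2/K)R_0+18\xi$.

By Markov's inequality, each draw has rejection probability at most its expectation plus $\xi$ with probability at least $\xi/2$. One of the draws does so with probability at least $1-\xi$. Selection from the estimates costs another $2\xi$. The final rejection probability is at most
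$$\Big(2-\frac2K\Big)\mathrm{opt}_{k,d}(\epsilon)+23\xi\le\Big(2-\frac2K\Big)\mathrm{opt}_{k,d}(\epsilon)+\eta .$$

**Resources.** The algorithm makes $JKD^2+2\xi^{-2}$ statistical queries, each of tolerance at least $\xi/(KD^2)$. Use one batch of samples for Step 1 and a fresh batch for Step 2. By Hoeffding's inequality, $\mathrm{poly}(D,K,1/\xi)\log(2n)$ samples answer all queries with probability at least $1-\xi$. The total failure probability is at most $4\xi\le\eta$. Training and evaluation take time $\mathrm{poly}(n,D,K,1/\xi)$, and (6) gives the stated bounds. ∎

## B Proof of Theorem 3.1

Put $\mu=(1-4\epsilon^2)/3$ and fix a prime $q>4^{2/\mu}$. Set
$$r=\lfloor\log k/\log q\rfloor,\qquad N=\lfloor d/r\rfloor,\qquad\tau=\lfloor\mu r/4\rfloor .$$
For large $k_0$, we have $\tau\ge1$ and $\tau\ge4c\log k$ for some $c=c(\epsilon)>0$. Since $\log q>8$ and $d\ge\log k$, we also have $N\ge2+d/\log k$. Hence
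$$N^\tau\ge T_0^4.\tag{9}$$

**The word distributions.** At most $2^rq^\tau$ vectors in $\mathbb F_q^r$ have Hamming weight at most $\tau$. Let $\ell$ be the least integer with $q^\ell>2^rq^\tau$. A random $\ell\times r$ matrix annihilates a given nonzero vector with probability $q^{-\ell}$. Some such matrix therefore annihilates no nonzero vector of weight at most $\tau$.

Let $\mathcal C$ be its row space. Then $|\mathcal C|\le2^rq^{\tau+1}$, and every nonzero word of $\mathcal C^\perp$ has weight greater than $\tau$.

A uniform word agrees with a given codeword in at least $\mu r$ positions with probability at most $2^rq^{-\mu r}$. Since $\tau+1\le\mu r/2$,
$$|\mathcal C|\,2^rq^{-\mu r}\le4^rq^{-\mu r/2}<1 .$$
Thus some word $z$ has distance greater than $(1-\mu)r$ from $\mathcal C$.

Let $\mathcal W_1$ be the set of words within distance $\mu r$ of $\mathcal C$, and put $\mathcal W_2=\mathcal W_1+z$. To sample from $\nu_1$, draw a uniform codeword and add independent uniform symbols in $\lfloor\mu r\rfloor$ randomly chosen positions. Let $\nu_2$ be the translate of $\nu_1$ by $z$. Write $p_\sigma$ for the resulting distribution in Example 3.1.

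**Concentration.** Class $y$ is supported on $S_y=\bigcup_{w\in\mathcal W_y}V_{\sigma,w}$. This is a union of at most $q^r\le k$ subspaces of dimension $rN\le d$, in ambient dimension $rNq\le qd$.

Words in $\mathcal W_1$ and $\mathcal W_2$ differ in more than $(1-3\mu)r=4\epsilon^2r$ positions. By (1), every sample is more than $2\epsilon$ from the other class's set. Hence $p_\sigma$ is $(\epsilon,0,0)$-strongly concentrated.

**One query.** Let $p_0$ be the distribution in which $i=(i_j)$, $a=(a_j)$ and $y$ are independent and uniform. We claim that every query $h$ satisfies
$$\mathbb E_\sigma\big(\mathbb E_{p_\sigma}h-\mathbb E_{p_0}h\big)^2\le N^{-\tau}\tag{10}$$
when $\sigma$ is uniform.

View $h$ as a function of $(i,a,y)$. Expand it in the characters $\chi_u(a)=\exp(2\pi\sqrt{-1}\,u\cdot a/q)$:
$$h(i,a,y)=\sum_u\hat h_{i,y}(u)\chi_u(a).$$
The term $u=0$ contributes exactly $\mathbb E_{p_0}h$. Put $\hat\nu_y(u)=\mathbb E_{w\sim\nu_y}\chi_u(w)$. This has modulus at most one and vanishes unless $u\in\mathcal C^\perp$.

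Write $S$ for the support of $u$, and $i_S$ for the restriction of $i$ to $S$. Then
$$\mathbb E_{p_\sigma}h-\mathbb E_{p_0}h=\sum_{u:\,|S|>\tau}\ \sum_{i_S}N^{-|S|}\,b(u,i_S)\,\exp\Big(\frac{2\pi\sqrt{-1}}q\sum_{j\in S}u_j\sigma_{ji_j}\Big),$$
where $b(u,i_S)=\mathbb E[\hat h_{i,y}(u)\hat\nu_y(u)\mid i_S]$.

Distinct pairs $(u,i_S)$ give distinct characters of $\sigma$. By orthogonality, the left side of (10) equals
$$\sum_{u:\,|S|>\tau}N^{-|S|}\,\mathbb E_{i_S}|b(u,i_S)|^2\le N^{-\tau}\,\mathbb E_{i,y}\sum_u|\hat h_{i,y}(u)|^2\le N^{-\tau}.$$
The two inequalities are Jensen's inequality and Parseval's identity. This proves (10).

**Many queries.** Fix the algorithm's internal randomness and answer every query with its mean under $p_0$. This determines at most $T_0$ queries and a classifier $f$, all independent of $\sigma$. Add the query $\mathbf 1\{f(x)\ne y\}$, whose mean under $p_0$ is $1/2$.

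By (9), (10) and Markov's inequality, the probability over $\sigma$ that any of these means differs from its $p_\sigma$ value by more than $1/T_0$ is at most
$$(T_0+1)\,T_0^2\,N^{-\tau}\le2/T_0.$$

Use the oracle that returns the $p_0$ mean whenever that answer is valid, and the true mean otherwise. Outside the event above, the algorithm follows the fixed run and outputs a classifier with error at least $1/2-1/T_0$. Averaging over the internal randomness yields a fixed $\sigma$ for which this happens with probability at least $1-2/T_0$. ∎
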